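# Canonical Correlations and Optimal Finite-State Forecasts for Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between the past and future of a covariance stationary time series, which may be scalar, vector or function-valued. Define the efficiency of a model as the worst ratio, over all linear functions of the future, of the mean squared error of the best linear forecast to that of the model's forecast. We prove that the largest efficiency attainable by a linear state-space model with $k$ states is exactly $1-\rho_{k+1}^2$. No assumption beyond stationarity is needed. For a purely nondeterministic scalar series we solve the same problem over ARMA$(p,q)$ models for every $p$ and $q$. If also $\rho_1<1$ and the relevant canonical correlation exceeds $\lim_j\rho_j$, the best ARMA model is unique and is characterized by an analog of Chebyshev's alternation theorem. When that correlation is moreover simple, the roots of the best model can be read off from a single canonical variable.

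*MSC:* primary 62M20; secondary 60G25, 62H20, 47B35

*Keywords:* ARMA approximation; Functional time series; Hankel operator; Past and future; Reproducing kernel Hilbert space

## 1. Introduction

Canonical correlations between past and future have long guided the choice of time series models (Akaike [2], Jewell and Bloomfield [16], Tsay and Tiao [26]). Eubank and Hsing [6] placed them within a general theory for stochastic processes, in which they are the singular values of an operator $T$ between two reproducing kernel Hilbert spaces (RKHSs). Their use in model identification rests on Kronecker's theorem: for a scalar series with a spectral density, $T$ has finite rank exactly when the series is an ARMA process. In practice the rank is not finite, and one keeps the $k$ correlations that appear large and fits a model with $k$ states. In this paper we determine how good such a model can be.

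The static version of the question is easy. Suppose that each linear function $\xi$ of a random vector $X$ is to be predicted from $k$ linear functions of a random vector $Y$. Let $\hat\xi$ be the prediction and $Q\xi$ the best linear prediction from all of $Y$. Then

$$
\max\ \inf_\xi\ \frac{\mathbb E(\xi-Q\xi)^2}{\mathbb E(\xi-\hat\xi)^2}=1-\rho_{k+1}^2, \tag{1}
$$

and the maximum is attained by regression on the first $k$ canonical variables of $Y$.

This does not produce a time series model. In general the first $k$ canonical variables of the past cannot be updated from their previous values and the newest observation. A model must update its state in that way, and it must generate its forecasts for all horizons by iterating the same recursion. For a scalar series this leaves $2k$ parameters in place of $k$ arbitrary infinite filters.

Our main result, Theorem 1, is that these constraints cost nothing. Identity (1) remains true when the maximum is restricted to recursive models with $k$ states. This holds for every covariance stationary process with an arbitrary cross-sectional index set, whether or not $T$ is compact.

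For a purely nondeterministic scalar series $Z$ with backshift operator $B$, the result takes the form

$$
\rho_{k+1}(Z)=\min_{\deg\phi,\ \deg\theta\,\le\, k}\ \rho_1\!\left(\frac{\phi(B)}{\theta(B)}Z\right). \tag{2}
$$

Thus the $(k+1)$th canonical correlation is the least serial dependence that an ARMA$(k,k)$ fit can leave in its residuals. Theorem 2 extends (2) to unequal orders. Under the further conditions given in the abstract, Theorems 3 and 4 show that the minimizer is unique, characterize it, and compute it.

The closest earlier work concerns stochastic model reduction. Desai and Pal [5] truncate a realization built from canonical variables; see also Lindquist and Picci [18]. Jonckheere and Helton [17], Gombani and Pavon [11] and Green and Anderson [13] apply the Hankel-norm approximation theory of Adamyan, Arov and Krein [1], in particular to the phase of the spectral factor. That theory identifies $\rho_{k+1}$ as a distance between operators, and leaves open the performance of a resulting model on the original process.

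The known guarantees for the models themselves include the relative error bounds of Green [12] for truncation and of Glover [10] and Matson et al. [19] for multiplicative Hankel-norm approximation. These were derived for rational spectral densities, and they involve a sum or product over all the neglected correlations. Theorem 1 involves only the first neglected correlation, is an equality for each process, and needs neither rationality nor finite dimension. As far as we know, neither it nor (2) has appeared before.

The tools are classical. We use the invariant subspace approach to [1] of Ball and Helton [3], in the fixed point form that goes back to Fan [7] and was applied to Hankel operators by Treil and Volberg [25]. We also use commutant lifting in the manner of Parrott [20]. The new step is to apply these in the space of the process itself, where they yield an oblique projection onto the past, and to show that this projection is the forecast of a $k$-state model.

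Section 2 fixes notation and Section 3 states the main results. Section 4 treats functional data, long memory and one-step prediction. Section 5 deals with estimated covariances, and Section 6 gives an algorithm and a worked example. The proofs of the theorems are in the Appendix.

## 2. Stationary processes and their canonical correlations

Let $E$ be any set and let $\{Z(t,s):t\in\mathbb Z,\ s\in E\}$ be a real, zero-mean, second-order process whose covariances depend on the time arguments only through their difference. Scalar, vector and functional time series correspond to $E$ being a point, a finite set and an interval.

Let $L^2_Z$ be the Hilbert space spanned by $Z$, and let $U$ be the unitary operator on it with $UZ(t,s)=Z(t+1,s)$. Thus $B=U^{-1}$. Let $L_t$ be the closed span of $Z(t,\cdot)$, and let $\mathcal H(K)$ be the RKHS of $K(s,s')=\mathbb E[Z(0,s)Z(0,s')]$. As in [6], there is a congruence $\Psi_t:\mathcal H(K)\to L_t$ that sends $K(\cdot,s)$ to $Z(t,s)$.

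The past and future are

$$
\mathcal P=\overline{\rm span}\{L_t:t\le0\},\qquad \mathcal F=\overline{\rm span}\{L_t:t\ge1\},
$$

and $Q$ is the orthogonal projection onto $\mathcal P$. For a closed subspace $\mathcal G$ of $L^2_Z$ put

$$
s_{k+1}(\mathcal G)=\inf\{\|Q|_{\mathcal G_0}\|:\ \mathcal G_0\text{ a closed subspace of }\mathcal G\text{ of codimension at most }k\}. \tag{3}
$$

The canonical correlations of $Z$ are $\rho_j=\rho_j(Z)=s_j(\mathcal F)$, and we write $\rho_\infty=\lim_j\rho_j$. The operator $Q|_{\mathcal F}$ is congruent to the adjoint of the operator $T$ of [6] for the future and past processes. So the $\rho_j$ are the canonical correlations of [6] whenever those exist, and $T$ is compact if and only if $\rho_\infty=0$.

Put $R_{\mathcal G}=(Q|_{\mathcal G})^*(Q|_{\mathcal G})$. The min–max principle gives the following facts.

(i) The spectral subspace of $R_{\mathcal G}$ for $(r^2,1]$ has dimension at most $k$ if $r=s_{k+1}(\mathcal G)$, and at least $k+1$ if $0\le r<s_{k+1}(\mathcal G)$.

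(ii) If $s_{k+1}(\mathcal G)>\lim_js_j(\mathcal G)$, then $s_1^2(\mathcal G),\dots,s_{k+1}^2(\mathcal G)$ are the largest eigenvalues of $R_{\mathcal G}$, counted with multiplicity. The eigenvectors are called canonical variables.

For a scalar series we also use the frequency domain (see Peller [21]). Such a series is purely nondeterministic if it has a spectral density $w$ with $\log w$ integrable on the unit circle. Then $w=|h|^2$ for an outer function $h$ in the Hardy space $H^2$, and $Z(t)=h(B)\varepsilon(t)$ with orthonormal innovations $\varepsilon(t)$. The correspondence $Z(t)\leftrightarrow z^t$ identifies the complexification of $L_Z^2$ with $L^2(w)$, and the following hold.

(iii) We have $\mathcal F=zH^2/h$, $\mathcal P^\perp=zH^2/\bar h$ and $\varepsilon(t)=z^t/\bar h$. A nonzero element of $H^2$ is nonzero almost everywhere.

(iv) A bounded operator that commutes with $U$ is multiplication by a bounded function.

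(v) If $\rho_1<1$, then $1/w$ is integrable (Helson and Szegő [15]).

## 3. Optimal finite-state models

### 3.1. Basic formulation

A *$k$-state model* for $Z$ consists of a real $k\times k$ matrix $A$, two $k$-vectors $\beta,\gamma$ of functions in $\mathcal H(K)$, and a state process $x(t)=U^tx(0)$ with $x(0)\in\mathcal P^k$, such that

$$
x(t)=Ax(t-1)+\Psi_t(\beta). \tag{4}
$$

Here $\Psi_t$ acts on each component. The model forecasts $Z(t,s)$ one step ahead by $\gamma(s)'x(t-1)$, so its residuals are

$$
e(t,s)=Z(t,s)-\gamma(s)'x(t-1).
$$

Longer forecasts come from running (4) with each unknown observation replaced by its forecast. This gives

$$
\hat Z(t,s)=\gamma(s)'D^{t-1}x(0),\quad t\ge1,\qquad D=A+G,\quad G=\{\langle\beta_i,\gamma_j\rangle_{\mathcal H(K)}\}. \tag{5}
$$

For finite $E$ these are the usual steady-state Kalman predictor equations. The model is not assumed to be correct, so the residuals need not be white.

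For a finite sum $\xi=\sum_ia_iZ(t_i,s_i)$ with all $t_i\ge1$, put $\hat\xi=\sum_ia_i\hat Z(t_i,s_i)$. The *efficiency* of the model is the largest $c\in[0,1]$ such that

$$
c\,\mathbb E(\xi-\hat\xi)^2\le\mathbb E(\xi-Q\xi)^2\quad\text{for all such sums}. \tag{6}
$$

This covers point forecasts at every horizon, as well as totals, averages and contrasts.

Efficiency can also be expressed through the residuals. Let $\mathcal F_e$ be the closed span of $\{e(t,s):t\ge1,\ s\in E\}$, and call $\ell=s_1(\mathcal F_e)$ the *loss* of the model. It is the maximal correlation between future residuals and past observations. Proposition A1 shows that the efficiency is $1-\ell^2$.

**Theorem 1.** *Let $Z$ be any stationary process as in Section 2, and let $k\ge0$.*

*(a) Every $k$-state model has efficiency at most $1-\rho_{k+1}^2$.*

*(b) Some $k$-state model has efficiency exactly $1-\rho_{k+1}^2$. Equivalently, the minimum loss is $\rho_{k+1}$.*

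*(c) If $U$ has no real or complex eigenvalue, the model in (b) can be chosen so that $D$ has spectral radius less than one. If $\rho_1<1$, it can be chosen so that both $A$ and $D$ do.*

The first condition in (c) says that $Z$ has no purely harmonic component. When $D$ has spectral radius less than one, the residuals have the same past as $Z$, and so $\ell=\rho_1(e)$. When $A$ does, recursion (4) forgets its starting value geometrically fast.

Part (a) is elementary. Its proof applies to any forecasts that are linear in $k$ random variables, however those variables are computed. Part (b) says that a linear recursion does as well as all of these.

The idea behind (b) is as follows. Moving a future variable further into the future cannot increase its correlation with the past. A fixed point argument therefore gives a *shift-invariant* subspace of $\mathcal F$, of codimension at most $k$, whose correlation with the past is at most $\rho_{k+1}$. We enlarge it, without increasing that correlation, to a shift-invariant complement of $\mathcal P$. Projection onto $\mathcal P$ along this complement is then a forecast of rank at most $k$ that obeys the law of iterated forecasts, and that law forces (4) and (5).

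### 3.2. ARMA models

Now let $Z$ be scalar and purely nondeterministic. An *ARMA$(p,q)$ model* for $Z$ is a pair of coprime real polynomials $\phi,\theta$ of degrees at most $p,q$, with $\phi(0)=\theta(0)=1$, with no zeros in the open unit disc, and with $w|\phi/\theta|^2$ integrable. Its residual process $e(t)=z^t\bar\phi/\bar\theta$ satisfies

$$
\phi(B)Z(t)=\theta(B)e(t).
$$

Since $h\phi/\theta$ is outer, $e$ is purely nondeterministic and has past $\mathcal P$. Forecasts are obtained by setting future residuals to zero. The error at horizon $t$ is then $e(t)$ plus a combination of $e(1),\dots,e(t-1)$. As before, the efficiency (6) is therefore $1-\ell^2$, where now $\ell=\rho_1(e)$.

Define

$$
\rho_{p,q}=s_{p+1}(U^{q-p}\mathcal F).
$$

This is the $(p+1)$th canonical correlation between $\{Z(t):t\le0\}$ and $\{Z(t):t>q-p\}$. The two sets overlap when $p>q$.

**Theorem 2.** *Let $Z$ be scalar and purely nondeterministic. For all $p,q\ge0$, the minimum of $\rho_1(e)$ over ARMA$(p,q)$ models is attained and equals $\rho_{p,q}$.*

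The case $p=q$ is (2). For $p=0$, the theorem says that the maximal correlation across a gap of $q$ observations is the least loss of a moving average of order $q$. This is a quantitative form of the criterion of Helson and Sarason [14] for that correlation to be less than one.

Identification methods such as that of Tsay and Tiao [26] search a two-way table of canonical correlations for a block of zeros. Theorem 2 gives a meaning to every entry of the table $\{\rho_{p,q}\}$, whether or not any entry vanishes.

### 3.3. When $\rho_{p,q}$ is isolated

For an ARMA$(p,q)$ model put

$$
\delta=\min(p-\deg\phi,\ q-\deg\theta),\qquad N=p+q+1-\delta.
$$

Chebyshev's theorem recognizes a best rational approximation by the number of times its error reaches its maximum. The next result recognizes a best ARMA model by the multiplicity of the largest canonical correlation of its residuals.

**Theorem 3.** *Let $Z$ be scalar and purely nondeterministic.*

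*(a) Every ARMA$(p,q)$ model satisfies $\rho_N(e)\le\rho_{p,q}\le\rho_1(e)$.*

*(b) Suppose that $\rho_1<1$ and $\rho_{p,q}>\rho_\infty$. Then exactly one ARMA$(p,q)$ model is optimal, and its polynomials have no zeros on the unit circle. A model is the optimal one if and only if*

$$
\rho_1(e)=\rho_2(e)=\cdots=\rho_N(e). \tag{7}
$$

For compact $T$, the condition $\rho_{p,q}>\rho_\infty$ only says that $Z$ is not itself an ARMA$(p,q)$ process. A multiplicity property like (7) is known for the error of an additive Hankel-norm approximation (Glover [9]).

To find the optimal model, let $\xi\in U^{q-p}\mathcal F$ be a canonical variable for $\rho_{p,q}$. By (iii) we may write

$$
\xi=z^{q-p+1}a(z),\qquad \xi-Q\xi=\sum_{j\ge0}b_j\varepsilon(j+1),\qquad b(z)=\sum_{j\ge0}b_jz^j, \tag{8}
$$

where $a\in H^2/h$ and $b\in H^2$ are analytic in the unit disc. The coefficients of $a$ are the weights that $\xi$ puts on $Z(q-p+1),Z(q-p+2),\dots$.

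**Theorem 4.** *Assume the conditions of Theorem 3(b), and suppose that the canonical correlation $\rho_{p,q}$ has multiplicity one. Then, counting multiplicity, $a$ has exactly $p$ zeros $\alpha_1,\dots,\alpha_p$ and $b$ has exactly $q$ zeros $\vartheta_1,\dots,\vartheta_q$ in the open unit disc. The optimal model is*

$$
\phi(z)=\prod_{i=1}^p(1-\alpha_iz),\qquad\theta(z)=\prod_{j=1}^q(1-\vartheta_jz).
$$

Thus the best model is determined by the first canonical variable that the usual methods discard.

## 4. Examples

### 4.1. Functional time series

Let $E=[0,1]$ and let $K$ be continuous. Apply (6) to $\xi=Z(t,s)$ and integrate. If $\rho_{k+1}<1$, the model of Theorem 1 satisfies

$$
\int_0^1\mathbb E\big(Z(t,s)-\hat Z(t,s)\big)^2ds\le\frac1{1-\rho_{k+1}^2}\int_0^1\mathbb E\big(Z(t,s)-QZ(t,s)\big)^2ds
$$

for every $t\ge1$. The model reads only $k$ numbers $\Psi_t(\beta_i)$ from each curve, and it stores only $k$ numbers. No condition relates the cross covariances to the eigenvalues of $K$. This is where the RKHS formulation of [6] is used, since the $\Psi_t(\beta_i)$ are not required to be $L^2[0,1]$ inner products.

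Theorem 1 also interprets compactness. For any $E$, the operator $T$ is compact if and only if finite-state models can come arbitrarily close to full efficiency.

### 4.2. Long memory

For noncompact $T$, the construction of canonical variables in [6, §3.2] stops at the top of the essential spectrum, which is $\rho_\infty$. By Theorem 1, $1-\rho_\infty^2$ is the supremum of the efficiencies of all finite-state models.

Consider fractional noise, with $h(z)=(1-z)^{-d}$ and $|d|<1/2$. The functions $z^{i+1}/h$ and $\bar z^j/\bar h$, for $i,j\ge0$, are orthonormal bases of $\mathcal F$ and $\mathcal P$. Their inner products are Fourier coefficients of $\bar h/h$, and equal

$$
\frac{\sin\pi d}{\pi(i+j+1+d)}.
$$

For $\lambda\ge1/2$, the matrix $\{1/(i+j+\lambda)\}$ has spectrum $[0,\pi]$ (Rosenblum [22]). Hence $\rho_j=|\sin\pi d|$ for all $j$, and the best efficiency is $\cos^2\pi d$ whatever the number of states.

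By contrast, Song [23] shows that for $0<d<1/2$ the best one-step excess error decays exponentially in $\sqrt k$. The obstruction found here therefore comes from targets that extend further into the future.

### 4.3. One-step prediction

Let $Z$ be scalar with innovation variance $\sigma^2$, and let $\rho_{k+1}<1$. Theorem 1 gives a $k$-state model with

$$
\mathbb E\,e(1)^2\le\sigma^2/(1-\rho_{k+1}^2). \tag{9}
$$

For no $k$ can the factor in (9) be replaced by a smaller function of $\rho_{k+1}$.

To see this, take $Z(t)=\rho Z(t-n)+\varepsilon(t)$ with $0<\rho<1$ and $n>k$. Then $\sigma=1$, $\rho_{k+1}=\rho$, $w\ge1/4$, and $Z$ has variance $\nu=1/(1-\rho^2)$. The residual of a $k$-state model is $Z(1)+\sum_{j\ge1}r_jZ(1-j)$, where $r\in\ell^2$ and $1+\sum_jr_jz^j$ is rational of degree at most $k$. The left shifts of $r$ thus span a shift-invariant space of dimension at most $k$.

Let $\tau_j$ be the squared norm of the $j$th coordinate functional on this space. The $\tau_j$ are nonincreasing and sum to its dimension, so $r_j^2\le k\|r\|^2/j$. Therefore

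$$
\mathbb E\,e(1)^2\ge\nu-\frac{2\nu\rho}{1-\rho}\sqrt{\frac kn}\,\|r\|+\frac{\|r\|^2}4\ge\nu-\frac{4\nu^2\rho^2}{(1-\rho)^2}\,\frac kn,
$$

and the right side tends to $1/(1-\rho^2)$ as $n\to\infty$.

A misspecified model that is fitted for one-step prediction can be poor for other purposes (Tiao and Xu [24]). In terms of (6) the failure can be complete. Following an example studied by Cox [4], let $Z=(1-B)W$, where $W(t)=\frac12W(t-1)+\varepsilon(t)$, and fit an MA(1) model with $\theta(z)=1-\vartheta z$. The residual variance is $8/\{3(1+\vartheta)(2-\vartheta)\}$, so least squares selects $\vartheta=1/2$. The residual spectral density then has a double zero, and by (v) the efficiency is $0$. The choice $\vartheta=1$ gives $e=W$ and efficiency $3/4$.

## 5. Statistical inference

In applications the optimal model is computed from an estimated covariance structure. Let $\tilde Z$ be a stationary process with the estimated covariances, and suppose that for some $0<c_1\le c_2$,

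$$
c_1\operatorname{Var}\sum_ia_iZ(t_i,s_i)\le\operatorname{Var}\sum_ia_i\tilde Z(t_i,s_i)\le c_2\operatorname{Var}\sum_ia_iZ(t_i,s_i) \tag{10}
$$

for all finite sums. The two processes then span the same space with equivalent norms. A model for $\tilde Z$ can be run on $Z$ by using the same $A$, the same $\gamma$ and the same linear functionals of each observation. The effect of the estimation error is most simply described on Fisher's $z$ scale.

**Theorem 5.** *Assume (10) and put $\kappa=c_2/c_1$. For every $k$, the numbers $\tanh^{-1}\rho_{k+1}(\tilde Z)$ and $\tanh^{-1}\rho_{k+1}(Z)$ are both infinite or differ by at most $\frac12\log\kappa$. Any $k$-state model that is optimal for $\tilde Z$ has a loss $\ell$ for $Z$ that satisfies*

$$
\tanh^{-1}\ell\le\tanh^{-1}\rho_{k+1}(Z)+\log\kappa.
$$

*For purely nondeterministic scalar series the same statements hold for ARMA$(p,q)$ models, with $\rho_{p,q}$ in place of $\rho_{k+1}$.*

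For example, let $\hat w_n$ estimate a scalar spectral density, and put $\Delta_n=\operatorname{ess\,sup}|\log(\hat w_n/w)|$. The optimal ARMA$(p,q)$ model for $\hat w_n$ has true loss at most $\rho_{p,q}+2\Delta_n$. This holds simultaneously for all $p$ and $q$, so the orders may be chosen from the data. No spacing between the canonical correlations is required.

## 6. Algorithm and numerical example

Under the conditions of Theorem 4, the best model for a given or estimated spectral density is obtained as follows.

(a) Choose $p$ and $q$ so that $1-\rho_{p,q}^2$ is an acceptable efficiency.

(b) Compute the corresponding canonical variable $\xi$ and the series $a$ and $b$ in (8).

(c) Find their zeros in the unit disc, and form $\phi$ and $\theta$.

Any candidate model, however obtained, can be checked with Theorem 3(a). Its loss exceeds the optimum by at most $\rho_1(e)-\rho_N(e)$.

As an illustration, we approximate

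$$
Z(t)=Z(t-1)-0.4Z(t-2)+\varepsilon(t)
$$

by an ARMA$(1,1)$ model. Here $Q|_{\mathcal F}$ has rank two, and

$$
Q\{Z(2)-3Z(1)\}=0.8\{Z(-1)-3Z(0)\},\qquad Q\{Z(2)-0.5Z(1)\}=-0.2\{Z(-1)-0.5Z(0)\}.
$$

The time reversal $t\mapsto1-t$ is an isometry that exchanges past and future. Hence $\rho_1=0.8$ and $\rho_2=0.2$, and the second canonical variable is $\xi=Z(2)-0.5Z(1)$.

Its forecast error is $\varepsilon(2)+0.5\varepsilon(1)$. So $a(z)=z-0.5$ and $b(z)=z+0.5$, and the optimal model is

$$
(1-0.5B)Z(t)=(1+0.5B)e(t).
$$

It forecasts every linear function of the future with efficiency at least $0.96$, and no other ARMA$(1,1)$ model does so. Regressing the leading past canonical variable on its own lagged value, as truncation does, gives the autoregressive coefficient $0.56$ instead.

The residuals are $e=g(B)\varepsilon$, where

$$
\frac1{g(z)}=1+0.2\,z^2\,\frac{z-0.5}{1-0.5z}.
$$

They have three nonzero canonical correlations, all equal to $0.2$, in agreement with (7). In this example the spectral density is rational and only its smallest nonzero correlation is discarded. In that special situation, an identity of this form is the basic step of Glover's multiplicative method [10].

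## Appendix

A closed subspace $\mathcal G$ is called *invariant* if $U\mathcal G\subset\mathcal G$. Since $U^{-1}\mathcal P\subset\mathcal P$, the subspace $\mathcal P^\perp$ is invariant. We use two standard theorems.

*The Kakutani–Fan–Glicksberg theorem* [8]. Let $\mathcal C$ be a nonempty compact convex subset of a locally convex Hausdorff space. Suppose that $\Phi$ assigns to each point of $\mathcal C$ a nonempty convex subset of $\mathcal C$, and that $\Phi$ has closed graph. Then $C\in\Phi(C)$ for some $C$.

*Parrott's theorem* [20]. Let $\mathcal A_0\subset\mathcal A$ and $\mathcal B_0\subset\mathcal B$ be Hilbert spaces. Two bilinear forms of norm at most $\rho$, defined on $\mathcal A\times\mathcal B_0$ and $\mathcal A_0\times\mathcal B$ and equal on $\mathcal A_0\times\mathcal B_0$, have a common extension to $\mathcal A\times\mathcal B$ of norm at most $\rho$. The real case follows from the complex one by taking real parts.

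**Proposition A1.** *The forecast errors $\xi-\hat\xi$ of a $k$-state model are dense in $\mathcal F_e$, and the efficiency of the model is $1-\ell^2$.*

**Proof.** The continuous linear map $f\mapsto\Psi_t(f)-\sum_j\langle f,\gamma_j\rangle_{\mathcal H(K)}x_j(t-1)$ sends $K(\cdot,s)$ to $e(t,s)$. Its range therefore lies in the closed span of $e(t,\cdot)$. In particular, that span contains the components of

$$
\eta(t):=\Psi_t(\beta)-Gx(t-1)=x(t)-Dx(t-1).
$$

Now

$$
Z(t,s)-\hat Z(t,s)=e(t,s)+\sum_{j=1}^{t-1}\gamma(s)'D^{t-1-j}\eta(j).
$$

By induction on $t$, the errors and the residuals at times $1,\dots,t$ have the same closed span.

For $u=\xi-\hat\xi$ we have $\xi-Q\xi=u-Qu$, because $\hat\xi\in\mathcal P$. So (6) reads $\|Qu\|^2\le(1-c)\|u\|^2$, which gives the second assertion. $\square$

**Proposition A2.** *Let $\mathcal G$ be invariant and put $\rho=s_{k+1}(\mathcal G)$. Then $\mathcal G$ has an invariant subspace $\mathcal G_0$ of codimension at most $k$ with $\|Q|_{\mathcal G_0}\|\le\rho$.*

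**Proof.** This is the fixed point argument of [7] and [25]. On $\mathcal G$ put $M=\rho^2I-R_{\mathcal G}$ and

$$
[\xi]=\langle M\xi,\xi\rangle=\rho^2\|\xi\|^2-\|Q\xi\|^2.
$$

The operator $U^{-1}QU$ is the orthogonal projection onto $U^{-1}\mathcal P\subset\mathcal P$. Hence $\|QU\xi\|\le\|Q\xi\|$, and so

$$
[U\xi]\ge[\xi]. \tag{11}
$$

Let $\mathcal G_+$ and $\mathcal G_-$ be the spectral subspaces of $M$ for $[0,\infty)$ and $(-\infty,0)$, and write $\xi=\xi_++\xi_-$ accordingly. By (i), $\dim\mathcal G_-\le k$. On $\mathcal G_-$, the quantity $|y|=(-[y])^{1/2}$ is a Euclidean norm, and

$$
[\xi]=\|M^{1/2}\xi_+\|^2-|\xi_-|^2.
$$

Let $\mathcal C$ be the set of linear maps $C:\mathcal G_+\to\mathcal G_-$ with $|Cu|\le\|M^{1/2}u\|$ for all $u$. It is nonempty and convex. By Tychonoff's theorem it is compact in the topology of pointwise convergence. The graph $\{u+Cu:u\in\mathcal G_+\}$ of each $C\in\mathcal C$ is closed, has codimension $\dim\mathcal G_-$ in $\mathcal G$, and has $[\cdot]\ge0$ on it.

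Conversely, every linear subspace on which $[\cdot]\ge0$ lies in such a graph. Indeed, on that subspace $M^{1/2}\xi_+\mapsto\xi_-$ is a well-defined contraction. Extend it to a contraction on $\mathcal G_+$, and compose with $M^{1/2}$.

Let $\Phi(C)$ be the set of $\tilde C\in\mathcal C$ whose graph contains the image under $U$ of the graph of $C$. It is nonempty by (11) and the preceding paragraph. The relation $\tilde C\in\Phi(C)$ says that

$$
\tilde C\big((Uu)_++(UCu)_+\big)=(Uu)_-+(UCu)_-\quad\text{for all }u\in\mathcal G_+.
$$

This is affine in $\tilde C$, so $\Phi(C)$ is convex. Expand $Cu=\sum_ic_i(u)y_i$ in a basis of the finite-dimensional space $\mathcal G_-$. The left side becomes $\tilde C(Uu)_++\sum_ic_i(u)\tilde C(Uy_i)_+$. Both sides are thus jointly continuous in $(C,\tilde C)$, and $\Phi$ has closed graph.

Hence $C\in\Phi(C)$ for some $C$, and we take $\mathcal G_0$ to be its graph. $\square$

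**Proposition A3.** *Let $\mathcal G_0$ be invariant with $\|Q|_{\mathcal G_0}\|\le\rho<1$. There is an operator $V$ on $L_Z^2$ that commutes with $U$, has $\|V\|\le\rho$, and is such that $\mathcal N=(I-V)^{-1}\mathcal P^\perp$ has the following properties.*

*(a) $\mathcal N$ is invariant and contains $\mathcal G_0$.*

*(b) $Qu=QVu$ for $u\in\mathcal N$. In particular, $\|Q|_{\mathcal N}\|\le\rho$.*

*(c) There is a bounded projection $\Pi$ with range $\mathcal P$ and kernel $\mathcal N$.*

**Proof.** The construction of $V$ is Parrott's proof of commutant lifting. We define bilinear forms $\Gamma_n$ on $\mathcal G_0\times U^n\mathcal P$ for $n\ge0$, each of norm at most $\rho$ and each extending the last, such that

$$
\Gamma_n(U\xi,U\zeta)=\Gamma_n(\xi,\zeta),\qquad\xi\in\mathcal G_0,\ \zeta\in U^{n-1}\mathcal P. \tag{12}
$$

Take $\Gamma_0$ to be the inner product. Given $\Gamma_n$, the formula $(U\xi,U\zeta)\mapsto\Gamma_n(\xi,\zeta)$ defines a form of norm at most $\rho$ on $U\mathcal G_0\times U^{n+1}\mathcal P$. By (12) it agrees with $\Gamma_n$ on $U\mathcal G_0\times U^n\mathcal P$. Parrott's theorem gives a common extension $\Gamma_{n+1}$, which satisfies (12) by construction.

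The union of the spaces $U^n\mathcal P$ is dense in $L_Z^2$. So the $\Gamma_n$ are restrictions of a form $\langle V\xi,\zeta\rangle$, where $V:\mathcal G_0\to L^2_Z$ satisfies $\|V\|\le\rho$, $VU=UV$ and $QV\xi=Q\xi$.

Extend $V$ by setting $VU^{-n}\xi=U^{-n}V\xi$. This is consistent, and it defines $V$ on the closure of $\bigcup_nU^{-n}\mathcal G_0$, a subspace that reduces $U$. Set $V=0$ on its orthogonal complement. Then $V$ commutes with $U$ and $\|V\|\le\rho$.

By definition, $\mathcal N$ is the kernel of $Q(I-V)$. This gives (b) and the inclusion $\mathcal G_0\subset\mathcal N$. The subspace $\mathcal N$ is invariant because $\mathcal P^\perp$ is invariant and $V$ commutes with $U$.

Finally, $Q(I-V)|_{\mathcal P}$ differs from the identity of $\mathcal P$ by an operator of norm at most $\rho<1$, so it is invertible. The operator

$$
\Pi=\big(Q(I-V)|_{\mathcal P}\big)^{-1}Q(I-V)
$$

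is the projection required in (c). $\square$

**Proof of Theorem 1.** (a) We may assume $\rho_{k+1}>0$. Let $0\le r<\rho_{k+1}$. By (i), $\mathcal F$ has a subspace of dimension $k+1$ whose nonzero elements satisfy $\|Q\xi\|>r\|\xi\|$. After a small perturbation we may take it to be spanned by finite sums. The forecasts lie in a space of dimension at most $k$, so $\hat\xi=0$ for some nonzero $\xi$ in this subspace. For that $\xi$, (6) gives $c\le1-r^2$. Now let $r\uparrow\rho_{k+1}$.

(b) Put $\rho=\rho_{k+1}$. If $\rho=1$, the model in which $x,A,\beta,\gamma$ all vanish proves both (b) and (c). So let $\rho<1$.

Apply Proposition A2 to $\mathcal F$, and Proposition A3 to the resulting $\mathcal G_0$. Since $\mathcal G_0\subset\mathcal N$, the space $\mathcal X=\Pi\mathcal F\subset\mathcal P$ has dimension at most $k$. Let $x$ be a vector whose components form a basis of $\mathcal X$. If there are fewer than $k$ of them, the model constructed below is padded with zeros.

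The invariance of $\mathcal N$ gives $\Pi U^n(I-\Pi)=0$, which is the law of iterated forecasts:

$$
\Pi U^n=\Pi U^n\Pi,\qquad n\ge0. \tag{13}
$$

Hence $\Pi U\mathcal X=\Pi U\mathcal F\subset\mathcal X$. So $\Pi Ux=Dx$ for some matrix $D$, and by (13) and induction,

$$
\Pi U^nx=D^nx,\qquad n\ge0. \tag{14}
$$

The map $\Pi\Psi_1:\mathcal H(K)\to\mathcal X$ is bounded. There are therefore $\gamma_j\in\mathcal H(K)$ with

$$
\Pi\Psi_1(f)=\sum_j\langle f,\gamma_j\rangle_{\mathcal H(K)}\,x_j. \tag{15}
$$

Taking $f=K(\cdot,s)$ gives $\Pi Z(1,s)=\gamma(s)'x$.

We now derive the recursion. The components of $Ux$ lie in $U\mathcal P$, which is the closure of $\mathcal P+L_1$. The operator $I-\Pi$ maps $\mathcal P+L_1$ into $L_1+\mathcal X$, and the latter space is closed because $\mathcal X$ is finite-dimensional. Consequently

$$
Ux-Dx=(I-\Pi)Ux=\Psi_1(\beta)+y
$$

for some vectors $\beta$ and $y$ with components in $\mathcal H(K)$ and $\mathcal X$. Applying $\Pi$ and using (15) gives $0=Gx+y$, with $G$ as in (5). Thus $Ux=(D-G)x+\Psi_1(\beta)$. With $A=D-G$ and $x(t)=U^tx$, this is (4).

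By (13) and (14),

$$
\Pi Z(t,s)=\Pi U^{t-1}\Pi Z(1,s)=\gamma(s)'D^{t-1}x=\hat Z(t,s),\qquad t\ge1.
$$

So every forecast error lies in $\mathcal N$. Propositions A1 and A3(b) give $\ell\le\rho$, and part (a) gives equality.

(c) Work in the complexified space, and suppose that $U$ has no eigenvalue. Let $\lambda$ be an eigenvalue of $D$ with left eigenvector $u'$, and put $y=u'x\ne0$. By (14), $\Pi U^ny=\lambda^ny$ for all $n\ge0$. Since $\Pi$ is bounded, $|\lambda|\le1$.

If $|\lambda|=1$, the mean ergodic theorem shows that $n^{-1}\sum_{j=1}^n\lambda^{-j}U^jy\to0$. But $\Pi$ maps each of these averages to $y$, a contradiction. Hence $|\lambda|<1$.

Now let $\rho_1<1$. By the mean ergodic theorem, applied forward and backward in time, the projection of each $Z(t,s)$ onto an eigenspace of $U$ lies in $\mathcal P\cap\mathcal F=\{0\}$. So $U$ has no eigenvalue, and the conclusion for $D$ holds.

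Since $\rho_1<1$, there is also a bounded projection $\Pi_0$ with range $\mathcal P$ and kernel $\mathcal F$. By (4), the components of $U^nx-A^nx$ lie in $\mathcal F$, so $\Pi_0U^nx=A^nx$. The argument just given for $D$ then applies to $A$. $\square$

**Proof of Theorem 2.** Put $\mathcal G=U^{q-p}\mathcal F$ and $\rho=\rho_{p,q}$. For a given ARMA$(p,q)$ model, with $\delta$ as in Section 3.3, let

$$
\mathcal G_0=\overline{\rm span}\{\phi(B)Z(t):t>q-\delta\}=\overline{\rm span}\{\theta(B)e(t):t>q-\delta\}. \tag{16}
$$

Since $\deg\phi\le p-\delta$ and $\deg\theta\le q-\delta$, we have $\mathcal G_0\subset\mathcal G\cap\mathcal F_e$. Since $\phi(0)=1$, the space $\mathcal G$ is spanned by $\mathcal G_0$ and the variables $Z(t)$ with $q-p<t\le q-\delta$. So $\mathcal G_0$ has codimension at most $p-\delta$ in $\mathcal G$. By (3), $\rho\le\|Q|_{\mathcal G_0}\|\le\rho_1(e)$.

If $\rho=1$, the model $\phi=\theta=1$ attains this bound. If $\rho<1$, apply Propositions A2 and A3 to $\mathcal G$ with $k=p$. They give a projection $\Pi$ onto $\mathcal P$ with invariant kernel $\mathcal N$, such that $\|Q|_{\mathcal N}\|\le\rho$ and $\dim\Pi\mathcal G\le p$. Define $e(t)=U^{t-1}(I-\Pi)Z(1)$.

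For $t\ge1$ we have $e(t)\in\mathcal N$, and for all $t$ we have $e(t)-Z(t)\in U^{t-1}\mathcal P$. Thus $U^n\mathcal P=\mathcal P+{\rm span}\{e(1),\dots,e(n)\}$. As $\mathcal N\cap\mathcal P=\{0\}$, it follows that

$$
\mathcal N\cap U^n\mathcal P={\rm span}\{e(1),\dots,e(n)\},\qquad n\ge0. \tag{17}
$$

The $p+1$ vectors $\Pi Z(t)$ with $q-p+1\le t\le q+1$ are linearly dependent. Hence $\phi(B)Z(n)\in\mathcal N$ for some $n\le q+1$ and some real polynomial $\phi$ of degree at most $p$ with $\phi(0)=1$. This vector is nonzero because $Z$ is nondeterministic. It is therefore not in $\mathcal P$, and so $n\ge1$.

Now $\phi(B)Z(n)-e(n)\in\mathcal N\cap U^{n-1}\mathcal P$. By (17), $\phi(B)Z(n)=\theta(B)e(n)$ for a real polynomial $\theta$ with $\theta(0)=1$ and $\deg\theta\le n-1\le q$. In particular, $e$ has spectral density $w|\phi/\theta|^2$. The past of $e$ lies in $\mathcal P$ and its future lies in $\mathcal N$, so $\rho_1(e)\le\rho$.

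Finally, reflect in the unit circle any zeros of $\phi$ and $\theta$ that lie inside it, and cancel common factors. This multiplies $w|\phi/\theta|^2$ by a constant, which does not change $\rho_1(e)$. The result is an ARMA$(p,q)$ model with loss at most $\rho$. $\square$

**Proof of Theorem 3.** (a) Let $(\tilde\phi,\tilde\theta)$ be an optimal model, with residuals $\tilde e$. Then $\tilde e$ is obtained from $e$ by the filter $\tilde\phi\theta/(\tilde\theta\phi)$, whose numerator and denominator have degrees at most $p+q-\delta=N-1$. After cancellation, this is an ARMA$(N-1,N-1)$ model for the process $e$. Theorem 2 gives $\rho_N(e)\le\rho_1(\tilde e)=\rho_{p,q}\le\rho_1(e)$. For later use, note that (16) applied to this model shows that

$$
\mathcal F_e\cap\mathcal F_{\tilde e}\text{ has codimension at most }N-1\text{ in }\mathcal F_e. \tag{18}
$$

(b) By (a), condition (7) implies optimality. Conversely, let $(\phi,\theta)$ be optimal and put $\rho=\rho_{p,q}$. By Theorem 2, $\rho\le\rho_1<1$.

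*Step 1: the subspaces in the frequency domain.* Let $w_e=w|\phi/\theta|^2$. By (v), both $1/w$ and $1/w_e$ are integrable. By the Cauchy–Schwarz inequality, so are $|\phi/\theta|=(w_e/w)^{1/2}$ and its reciprocal. As $\phi$ and $\theta$ are coprime, neither vanishes on the unit circle.

Work in the complex space $L^2(w)$, and put

$$
\phi^*(z)=z^{p-\delta}\phi(1/z),\qquad\theta^*(z)=z^{q-\delta}\theta(1/z).
$$

By the definition of $\delta$, these polynomials do not both vanish at $0$, so they are coprime. With $\mathcal G$ and $\mathcal G_0$ as in (16),

$$
\mathcal G_0=\phi^*\mathcal G=\theta^*\mathcal F_e,\qquad\mathcal G+\mathcal F_e=(\theta^*\mathcal F_e+\phi^*\mathcal F_e)/\phi^*=\mathcal F_e/\phi^*. \tag{19}
$$

The last equality follows from Bézout's identity.

Apply Proposition A3 to the invariant subspace $\mathcal F_e$. By (iv), $V$ is multiplication by a function $v$ with $|v|\le\rho$. The sum $\mathcal P+\mathcal F_e$ is closed because $\rho<1$, and it contains every $Z(t)$, so it is the whole space. Since $\mathcal F_e\subset\mathcal N$ and $\mathcal N\cap\mathcal P=\{0\}$, we get $\mathcal N=\mathcal F_e$. That is,

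$$
(1-v)\mathcal F_e=\mathcal P^\perp,\qquad Qu=Q(vu)\quad\text{for }u\in\mathcal F_e. \tag{20}
$$

If $u\in\mathcal F_e$ is nonzero and $\|Qu\|=\rho\|u\|$, then equality holds throughout $\|Q(vu)\|\le\|vu\|\le\rho\|u\|$. Since $u\ne0$ almost everywhere, such a $u$ satisfies

$$
Qu=vu,\qquad\text{and}\qquad|v|=\rho\ \text{ almost everywhere}. \tag{21}
$$

*Step 2: common canonical variables.* The spaces $\mathcal G$ and $\mathcal F$ differ by finitely many dimensions, so $\lim_js_j(\mathcal G)=\rho_\infty<\rho$. By (ii), the spectral subspace of $R_{\mathcal G}$ for $[\rho^2,1]$ has finite dimension at least $p+1$. Its intersection $\mathcal S$ with $\mathcal G_0$ therefore has dimension at least $\delta+1$.

Let $\xi\in\mathcal S$ be nonzero. Then $\|Q\xi\|\ge\rho\|\xi\|$ because $\xi$ is in that spectral subspace, and $\|Q\xi\|\le\rho\|\xi\|$ because $\xi\in\mathcal F_e$. Equality in both makes $\xi$ an eigenvector, with eigenvalue $\rho^2$, of both $R_{\mathcal G}$ and $R_{\mathcal F_e}$. So $Q\xi-\rho^2\xi$ is orthogonal to $\mathcal G+\mathcal F_e$. By (19) and (21), $|v|=\rho$ almost everywhere and

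$$
(v-\rho^2)\xi\perp\mathcal F_e/\phi^*. \tag{22}
$$

*Step 3: the multiplicity.* Put $J=p+q-2\delta$. For $\xi\in\mathcal S$ and a polynomial $\chi$ of degree at most $J$, let

$$
u=\frac{\chi}{\theta^*\phi}\,\xi.
$$

Then $u\in\mathcal F_e$, since $\xi\in\theta^*\mathcal F_e$ and $1/\phi$ is analytic on the closed disc. On the unit circle,

$$
\overline{\left(\frac{\chi}{\theta^*\phi}\right)}=\frac{z^J\bar\chi}{\theta\,\phi^*},
$$

and $z^J\bar\chi$ is a polynomial. Multiplication by this function therefore maps $\mathcal F_e$ into $\mathcal F_e/\phi^*$. By (22), $(v-\rho^2)u\perp\mathcal F_e$.

Since $v-\rho^2=(1-\bar v)v$, this says that $vu\perp(1-v)\mathcal F_e$. By (20), $vu\in\mathcal P$, and so $Qu=vu$. Thus $\|Qu\|=\rho\|u\|$ on the linear span of all such $u$.

That span has the same dimension as $\mathcal S+z\mathcal S+\cdots+z^J\mathcal S$. Each additional term in this sum raises the dimension, because multiplication by $z$ has no nonzero finite-dimensional invariant subspace. The dimension is therefore at least $\delta+1+J=N$, which proves (7).

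*Step 4: uniqueness.* Let $(\tilde\phi,\tilde\theta)$ also be optimal, with residuals $\tilde e$ and corresponding function $\tilde v$. By (18) and Step 3, some nonzero $u\in\mathcal F_e\cap\mathcal F_{\tilde e}$ has $\|Qu\|=\rho\|u\|$. By (21), $vu=Qu=\tilde vu$, and so $v=\tilde v$.

By (20), $\mathcal F_e=\mathcal F_{\tilde e}$. Then $e(1)-\tilde e(1)\in\mathcal F_e\cap\mathcal P=\{0\}$. Hence $\phi/\theta=\tilde\phi/\tilde\theta$, and the two models coincide. $\square$

**Proof of Theorem 4.** We keep the notation of the last proof. The space $\mathcal S$ has dimension at least $\delta+1$ and lies in a one-dimensional eigenspace. So $\delta=0$, and $\mathcal S$ is spanned by the canonical variable $\xi$. By (19)–(21),

$$
\xi\in\mathcal G_0=\phi^*\mathcal G,\qquad\xi-Q\xi=(1-v)\xi\in(1-v)\mathcal G_0=\theta^*\mathcal P^\perp.
$$

By (iii), $a=\phi^*a_0$ and $b=\theta^*b_0$, with $a_0\in H^2/h$ and $b_0\in H^2$. The polynomials $\phi^*$ and $\theta^*$ are monic of degrees $p$ and $q$, and all their zeros lie in the open disc. It remains to show that $a_0$ and $b_0$ have no zeros there.

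Let $|\lambda|<1$ and $u=\xi/(z-\lambda)$. By the last display, each of the conditions $a_0(\lambda)=0$ and $b_0(\lambda)=0$ is equivalent to $u\in\mathcal G_0$. Suppose that $u\in\mathcal G_0$.

Multiplication by $1/(z-\lambda)=\sum_{j\ge0}\lambda^jz^{-j-1}$ preserves both $\mathcal P$ and $\mathcal G^\perp$. Since $v\xi\in\mathcal P$ and $(v-\rho^2)\xi\perp\mathcal G$, we get $vu\in\mathcal P$ and $(v-\rho^2)u\perp\mathcal G$. By (20), $Qu=vu$, and so $R_{\mathcal G}u=\rho^2u$. But $u$ is not a constant multiple of $\xi$, which contradicts the assumption that the eigenvalue is simple. $\square$

**Proof of Theorem 5.** By (10), we may regard $L^2_Z$ and $L^2_{\tilde Z}$ as one space with two equivalent norms. The objects $U$, $L_t$, $\mathcal P$ and $\mathcal F$ are the same for both norms, and so is the set of functions $\mathcal H(K)$.

The entry $G_{ij}$ in (5) is the value at $\Psi_1(\beta_i)$ of the continuous linear functional on $L_1$ that sends $Z(1,s)$ to $\gamma_j(s)$. It is therefore unchanged when a model is transferred from one process to the other. So the model has the same forecasts, and the same space $\mathcal F_e$, for both norms. In the scalar case the two spectral densities are comparable, so the admissible ARMA models are also the same.

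For any closed subspace $\mathcal G$, the number $s_1(\mathcal G)$ is the supremum of $2\langle\xi,\zeta\rangle/(\|\xi\|^2+\|\zeta\|^2)$ over $\xi\in\mathcal G$ and $\zeta\in\mathcal P$, not both zero. Hence

$$
\tanh^{-1}s_1(\mathcal G)=\frac12\log\sup_{\xi,\zeta}\frac{\|\xi+\zeta\|^2}{\|\xi-\zeta\|^2}.
$$

Passing from one norm to the other changes this by at most $\frac12\log\kappa$. By (3), the same bound holds for each $\tanh^{-1}s_j(\mathcal G)$, which proves the first assertion.

For the second, apply the bound once to $s_1(\mathcal F_e)$ and once to $s_{k+1}(\mathcal F)$. These two numbers are equal under the norm of $\tilde Z$, by Theorem 1. For ARMA models, use $s_{p+1}(U^{q-p}\mathcal F)$ and Theorem 2 instead. $\square$
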